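# The Shapley Value of Tuples for Unions of Conjunctive Queries with Safe Negation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Livshits, Bertossi, Kimelfeld and Sebag classified the data complexity of the Shapley value of a fact for Boolean conjunctive queries without self-joins. We extend the classification to all Boolean combinations, and in particular all unions, of conjunctive queries with safe negation. Self-joins, constants, disconnected queries and relations of any arity are allowed; disequalities and order comparisons are not. As in the original theorem, the input may contain exogenous facts. A decidable condition on the query separates two cases. In the first, the values of all facts are computable in polynomial time, with quadratically many arithmetic operations. In the second, computing one value is $\mathrm{FP}^{\#\mathrm P}$-complete. We also exhibit a hard query that becomes tractable when all facts are endogenous.

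## 1. Introduction

The Shapley value [16] divides the gain of a cooperative game among its players. The players arrive in random order, and each receives the expected change caused by its arrival. Livshits et al. [13] used it to explain query answers. The players are the *endogenous* facts of a database, the *exogenous* facts are always present, and the gain is the query result. Their main theorem concerns Boolean conjunctive queries (CQs) without self-joins: the value is computable in polynomial time if the query is hierarchical, and is $\mathrm{FP}^{\#\mathrm P}$-complete otherwise.

This theorem has been extended along two separate lines. Reshef et al. [15] added safe negation, but their dichotomy still excludes self-joins and unions. For queries with self-joins, Deutch et al. [6] reduced the problem to query evaluation over probabilistic databases, and Kara et al. [11] related it to model counting. Bienvenu et al. [3] then obtained a dichotomy for constant-free unions of connected CQs, without negation. Their later work [4] treats negation, but for different measures.

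In this article, we allow negation, self-joins, unions and constants together. We define a decidable property called *tameness*. For every Boolean combination of CQs with safe negation and without comparisons, we prove that the Shapley value is computable in polynomial time if the query is tame. Otherwise it is $\mathrm{FP}^{\#\mathrm P}$-complete, over databases that may contain exogenous facts (Theorem 4.1).

Two obstacles stand in the way. First, the dichotomy of [3] rests on those of Dalvi and Suciu [5] and of Kenig and Suciu [12] for probabilistic databases, which concern monotone queries. The published extensions to negation that we know of cover non-repeating queries and queries about set relationships [8], and a two-variable fragment [9]. Second, even a full dichotomy for probabilistic databases would not suffice. The Shapley value sees only the probabilities $0$, $1$ and one common value $p$, and with negation, hardness for arbitrary probabilities need not survive this restriction (Section 5). We therefore prove hardness directly, using none of these dichotomies.

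Several of our tools have earlier sources. The decomposition into characters is a semantic form of the Möbius inversion of [5], where chains of reflected gadgets also appear. The connection between factorization and $2\times2$ minors, and the use of the probabilities $0,\frac12,1$, follow [12]. Recovering counts from Shapley values follows [13, 3]. Interpolation [17] and counting fixed points modulo a prime [7] are standard techniques.

Section 2 gives the definitions and Section 3 introduces tame queries. Section 4 proves the dichotomy. Section 5 discusses related settings, and Section 6 concludes.

## 2. Preliminaries

**Databases.** We fix a finite relational schema and an infinite set of constants. An *instance* is a finite set of facts. A *database* $D$ is an instance partitioned into exogenous facts $D_{\mathsf x}$ and endogenous facts $D_{\mathsf n}$. A *world* of $D$ is an instance $D_{\mathsf x}\cup E$ with $E\subseteq D_{\mathsf n}$, and its *size* is $|E|$.

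**Queries.** A *CQ with safe negation*, or CQ$^\neg$, is an existentially quantified conjunction of relational atoms and negated relational atoms, in which every variable occurs in a positive atom. Atoms may contain constants. We view Boolean queries as functions into $\{0,1\}$. A *numerical query* maps instances to rational numbers.

**Example 2.1.** We will use the following queries.

- $q_1()\;\text{:-}\;F(x,y),\neg F(y,x)$
- $q_2()\;\text{:-}\;F(x,y),F(y,z),\neg F(x,z)$
- $q_3()\;\text{:-}\;R(x),\neg S(x,y),T(y)$

**Shapley value.** For a numerical query $\alpha$, a fact $f\in D_{\mathsf n}$ and $m=|D_{\mathsf n}|$, let
$$\mathrm{Shapley}(D,\alpha,f)=\sum_{E\subseteq D_{\mathsf n}\setminus\{f\}}\frac{|E|!\,(m-|E|-1)!}{m!}\big(\alpha(D_{\mathsf x}\cup E\cup\{f\})-\alpha(D_{\mathsf x}\cup E)\big).$$
We write $\mathrm{Sh}(\alpha)$ for the problem of computing this value from $D$ and $f$. The value is linear in $\alpha$, and it is unchanged if we delete other facts that never affect $\alpha$. Let $Z_s(D,\alpha)$ be the sum of $\alpha$ over the worlds of $D$ of size $s$.

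For an instance $W$, let $\Phi^\alpha_W$ be the expectation of $\alpha$ on a random subset of $W$ that contains each fact $g$ independently with probability $p_g$. This is a multilinear polynomial in the $p_g$. Owen's formula [14] states that
$$\mathrm{Shapley}(D,\alpha,f)=\int_0^1\frac{\partial\Phi^\alpha_D}{\partial p_f}\,dp,\tag{1}$$
where the derivative is evaluated at $p_g=p$ for endogenous $g$ and $p_g=1$ for exogenous $g$.

**Hard problems.** All reductions are polynomial-time Turing reductions. Counting vertex covers, equivalently independent sets, is #P-hard in 3-regular bipartite graphs [18]. By complementation, so are counting the cliques of a graph and counting the bicliques of a bipartite graph.

## 3. Tame Queries

Fix an integer $k\ge1$ and a finite set $C$ of constants. The constants outside $C$ are called *nodes*. A *$C$-instance* is an instance in which every fact contains a node. Two distinct nodes are *adjacent* if some fact contains both, and connectivity refers to this adjacency. We write $W[Y]$ for the facts of $W$ whose nodes all lie in $Y$. We write $A\sqcup B$ for the union of $A$ and $B$ with their nodes renamed apart, and $nA$ for the disjoint union of $n$ copies of $A$.

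**Types.** Let $\pi$ map a finite set $Y$ of nodes to nodes, and extend it by the identity on $C$. The *pullback* $\pi^*W$ consists of the facts $f$ whose nodes lie in $Y$ and for which $\pi(f)\in W$. Pullbacks include renaming nodes, deleting nodes, and adding *twins*, that is, new nodes that $\pi$ maps to old ones.

The *type* $\mathrm{tp}(W)$ is the set of all pullbacks of $W$ to one fixed set of $k$ nodes. There are finitely many types, and the definition gives two properties.

- **(T1)** $\mathrm{tp}(\pi^*W)\subseteq\mathrm{tp}(W)$.
- **(T2)** $\mathrm{tp}(A\sqcup B)$ consists of the unions of a member of $\mathrm{tp}(A)$ and a member of $\mathrm{tp}(B)$ that share no node. Hence it is a monotone function of these two types and contains both. Moreover, $\mathrm{tp}(kB)=\mathrm{tp}((k+1)B)$.

A *pattern query over $C$* is a numerical query on $C$-instances that depends only on the type. From a pattern query $\alpha$ we derive others in three ways.

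- For a $C$-instance $B$, the *shift* of $\alpha$ by $B$ is $W\mapsto\alpha(W\sqcup B)$.
- For a finite set $X$ of nodes and a $C$-instance $E$ with nodes in $X$, the *restriction* $\alpha_{X,E}$ is $W\mapsto\alpha(E\cup W)$, over $C\cup X$.
- For a node $x$ and a $C$-instance $E$ with no node other than $x$, the *link* $\alpha^{x,E}$ is $W\mapsto\alpha(E\cup\{f\in W: x\text{ occurs in }f\})$, over $C\cup\{x\}$.

Each is a pattern query, because the type of $W$ determines the type of the argument of $\alpha$. In each case the Shapley problem reduces to $\mathrm{Sh}(\alpha)$: add $E$, or a fresh copy of $B$, as exogenous facts, and for a link delete the facts without $x$. By linearity, $\mathrm{Sh}(\beta)$ also reduces to $\mathrm{Sh}(\alpha)$ for every $\beta$ in the linear span $\mathcal S(\alpha)$ of the shifts of $\alpha$.

**Characters.** A *character* is a pattern query $\chi$ with $\chi(\emptyset)=1$ and $\chi(A\sqcup B)=\chi(A)\chi(B)$. By (T2), its values are $0$ and $1$. Distinct characters are linearly independent, by Dedekind's lemma.

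**Lemma 3.1.** *A character $\chi$ vanishes on $W$ if and only if it vanishes on some connected $W[Y]$ with $|Y|\le k$.*

*Proof.* If $\mathrm{tp}(A)\subseteq\mathrm{tp}(B)$, then $\mathrm{tp}(kB\sqcup A)=\mathrm{tp}(kB)$ by (T2), so $\chi(B)=1$ implies $\chi(A)=1$. Together with (T1), this gives the "if" direction. For the converse, let $B$ be the disjoint union of all $W[Y]$ with $|Y|\le k$. Then $\mathrm{tp}(W)\subseteq\mathrm{tp}(B)$. So if $\chi(W)=0$, then $\chi$ vanishes on $B$, and hence on one of its connected components. ∎

**Lemma 3.2.** *For every pattern query $\alpha$, the function $W\mapsto\alpha(kW)$ is a linear combination of characters that belong to $\mathcal S(\alpha)$. Hence $\alpha$ is a linear combination of characters if and only if $\alpha(W)=\alpha(kW)$ for all $W$. In that case, the characters with nonzero coefficients belong to $\mathcal S(\alpha)$.*

*Proof.* The space $\mathcal S(\alpha)$ has finite dimension. The operators $T_B$ that shift by $B$ commute and satisfy $T_B^{k+1}=T_B^k$, so their eigenvalues are $0$ and $1$. Decompose $\mathcal S(\alpha)$ into joint generalized eigenspaces, and let $\chi_i(B)$ be the eigenvalue of $T_B$ on the $i$th space.

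That space contains a common eigenvector $\beta\neq0$, which satisfies $\beta(W\sqcup B)=\beta(W)\chi_i(B)$. Taking $W=\emptyset$ shows that $\beta(\emptyset)\ne0$ and that $\chi_i=\beta/\beta(\emptyset)$ is a character in $\mathcal S(\alpha)$.

On the $i$th space, $T_B^k$ is idempotent with the single eigenvalue $\chi_i(B)$, so it is multiplication by $\chi_i(B)$. Writing $\alpha=\sum_i\alpha_i$ along the decomposition gives $\alpha(kB)=\sum_i\alpha_i(\emptyset)\chi_i(B)$. The remaining claims follow from $\chi(kW)=\chi(W)$ and linear independence. ∎

**Dependence.** Let $\chi$ be a character. The polynomial $\Phi^\chi_W$ is multilinear with constant term $1$, so its irreducible factors have disjoint sets of variables. Two facts are *coupled in $W$* if their variables occur in the same irreducible factor. Let $\sim$ be the least equivalence relation on facts that contains all pairs coupled in some instance with at most $k$ nodes. This relation is invariant under permutations of the nodes. We call $\chi$ *rooted* if every two equivalent facts share a node.

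**Lemma 3.3.** *Let $\chi$ be a character.*

1. *$\chi(W)=\prod_K\chi(W\cap K)$, where $K$ ranges over the classes of $\sim$.*
2. *Facts coupled in $W$ are coupled in every superset of $W$. Hence distinct equivalent facts are coupled in some instance.*
3. *If $\chi$ is rooted, then every class has a node that occurs in all of its facts.*

*Proof.* (1) Suppose that $W$ has at most $k$ nodes. Normalize the factors of $\Phi^\chi_W$ to have constant term $1$, and group them by class. Setting the variables outside $K$ to $0$ shows that the group of $K$ equals $\Phi^\chi_{W\cap K}$. Setting all variables to $1$ gives the identity. For general $W$, apply Lemma 3.1 to both sides.

(2) The polynomial of $W$ is obtained from that of a superset by setting variables to $0$. Variables in different factors remain in different factors. For the second claim, take the union of the instances along a chain of coupled pairs.

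(3) Fix $f\in K$, and choose $g\in K$ that shares the fewest nodes with $f$. Let $x$ be a shared node, and suppose that some $h\in K$ does not contain $x$. Keep the nodes of $g$ fixed and move the other nodes of $h$ to fresh nodes. The resulting fact is equivalent to $g$ and shares fewer nodes with $f$, a contradiction. ∎

**Definition 3.4.** A pattern query is *tame* if it is constant, or if it is a linear combination of rooted characters all of whose links are tame.

This recursion has bounded depth. Define the *width* of $\alpha$ as the least $w$ such that $\alpha$ depends only on facts with nodes in at most $w$ positions. Width $0$ means that $\alpha$ is constant. By Lemma 3.2, passing to the characters of $\alpha$ does not increase the width. Passing to a link decreases a positive width.

Now let $q$ be a Boolean combination of CQ$^\neg$s. Let $C$ be its set of constants, and let $k\ge1$ be the least bound on the number of variables in each of its CQ$^\neg$s. For a set $E$ of facts without nodes, define $q_E(W)=q(E\cup W)$. Each CQ$^\neg$ of $q$ holds in $E\cup W$ if and only if it holds in $E\cup W'$ for some $W'\in\mathrm{tp}(W)$. So $q_E$ is a pattern query. We call $q$ *tame* if all the finitely many $q_E$ are tame.

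**Example 3.5.** The function $1-q_1$ is a character with classes $\{F(a,b),F(b,a)\}$. It is rooted, its links are rooted characters, and their links are constant. So $q_1$ is tame.

The function $1-q_2$ is a character with $F(a,b)\sim F(b,c)\sim F(c,d)$. It is not rooted, so $q_2$ is not tame.

For $W=\{R(a),S(a,b),T(b)\}$ we have $q_3(W)=0$ and $q_3(2W)=1$. So $q_3$ is not a linear combination of characters, and it is not tame.

## 4. Complexity Results

**Theorem 4.1.** *Let $q$ be a Boolean combination of CQ$^\neg$s. If $q$ is tame, then the values $\mathrm{Shapley}(D,q,f)$ of all $f\in D_{\mathsf n}$ can be computed in polynomial time, with $O(|D|^2)$ arithmetic operations in total. Otherwise, computing $\mathrm{Shapley}(D,q,f)$ from $D=D_{\mathsf x}\cup D_{\mathsf n}$ and $f$ is $\mathrm{FP}^{\#\mathrm P}$-complete. It is decidable whether $q$ is tame.*

### 4.1. Tractability side

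**Lemma 4.2.** *Let $\alpha$ be a fixed tame pattern query. Given $W$, an arithmetic formula of size $O(|W|+1)$ for $\Phi^\alpha_W$ can be built in quadratically many steps.*

*Proof.* We use induction on the width, the constant case being trivial. By linearity, it suffices to treat a rooted character $\chi$ with tame links.

Whether $f\sim g$ depends only on the pair $(f,g)$ up to renaming of nodes, so a fixed table lets us partition $W$ into classes. By Lemma 3.3(1), $\Phi^\chi_W$ is the product of the $\Phi^\chi_{W'}$ over the nonempty parts $W'$. Let $x$ occur in all facts of $W'$, and let $W''$ be the facts of $W'$ whose only node is $x$. Then
$$\Phi^\chi_{W'}=\sum_{E\subseteq W''}\ \prod_{f\in E}p_f\prod_{f\in W''\setminus E}(1-p_f)\cdot\Phi^{\chi^{x,E}}_{W'\setminus W''}.$$
The size of $W''$ is bounded, and there are finitely many links up to renaming. By induction, this formula has size $O(|W'|)$. Summing over the parts gives the claimed bounds. ∎

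For a tame $q$, we obtain a linear-size formula for $\Phi^q_D$ by summing in the same way over the sets of facts without nodes. All its partial derivatives at one point can be evaluated with $O(|D|)$ operations [1].

The integrand in (1) has degree below $m=|D_{\mathsf n}|$. Its integral is therefore a linear combination of its values at $p=1,\dots,m$, with weights that Lagrange interpolation yields in $O(m^2)$ operations. As we evaluate a formula of linear size, all numbers have polynomially many bits. This proves the first claim of Theorem 4.1.

### 4.2. Hardness side

Membership in $\mathrm{FP}^{\#\mathrm P}$ holds as in [13]. The Shapley value is a known linear combination of the numbers $Z_s$ for two databases, one where $f$ is exogenous and one where it is deleted.

For hardness, we first recover counts from Shapley values. We then treat the two ways in which tameness can fail, illustrated by $q_3$ and $q_2$.

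**Lemma 4.3.** *Let $\alpha$ be a pattern query and $\psi$ a non-constant character. Let $D$ be a database such that $\alpha(W\sqcup B)=\alpha(W)\psi(B)$ for all worlds $W$ of $D$ and all $B$. Then all $Z_s(D,\alpha)$ can be computed in polynomial time with an oracle for $\mathrm{Sh}(\alpha)$.*

*Proof.* Since $\psi(\emptyset)=1$ and $\psi$ is not constant, there are an instance $B$ and a fact $g$ with $\psi(B)=1$ and $\psi(B\cup\{g\})=0$. Add $j+1$ fresh copies of $B\cup\{g\}$ to $D$, in which only the copies of $g$ are endogenous. By (1), the Shapley value of one copy of $g$ is
$$-\int_0^1(1-p)^j\sum_{s=0}^m Z_s(D,\alpha)\,p^s(1-p)^{m-s}\,dp,\qquad m=|D_{\mathsf n}|.$$
A polynomial of degree at most $m$ that is orthogonal to $(1-p)^j$ for $j=0,\dots,m$ is zero. Moreover, the polynomials $p^s(1-p)^{m-s}$ are linearly independent. So these $m+1$ linear equations determine the $Z_s$. ∎

Call a class $H$ of $C$-instances *closed* if it is closed under pullbacks, and contains $W$ whenever it contains all $W[Y]$ with $|Y|\le k$. We write $1_H$ for its indicator.

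**Lemma 4.4.** *Let $H$ be a closed class. Suppose that some $A\in H$ has exactly two nodes $u,v$, and that $A[\{u\}]\cup A[\{v\}]\notin H$. Then computing $Z_s(D,1_H)$ from $D$ and $s$ is #P-hard.*

*Proof.* The *state* of a tuple of distinct nodes is the subinstance that the tuple induces, with each node renamed to its position. Nodes that occur in no fact have the empty state. To *detach* a node is to delete all facts that contain it together with another node.

Call a one-node state *sticky* if detaching a node in that state takes some member of $H$ out of $H$. The state of $u$ in $A$ is sticky. The empty state is not, since $H$ is closed under deleting nodes. Let $a$ be an inclusion-minimal sticky state. Take an instance that witnesses this, and let $b$ be the state of the tuple of its $d\ge1$ other nodes. In members of $H$, the following hold.

- **(A)** A node in state $a$ is adjacent to some node of every tuple in state $b$ that does not contain it.
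- **(B)** A node whose state is a proper subset of $a$ can be detached without leaving $H$.

A *scene* is a pair $(W,U)$ such that:

- $W\in H$, and $U$ is a set of $k$ pairwise non-adjacent nodes in state $a$;
- every permutation of $U$ is an automorphism of $W$;
- some tuple outside $U$ has state $b$.

**Case 1: there is no scene.** We reduce from counting cliques.

Consider members of $H$ that have a tuple in state $b$ and, outside it, $t$ pairwise non-adjacent nodes in state $a$. If $t$ is large, then $k$ of these nodes relate to the tuple in the same way. Keeping only them and the tuple would give a scene. So there is a largest possible $t\geq1$.

Among the instances that attain $t$, choose $W_0$ whose set $\Lambda$ of one-node states is maximal. Let $u_0$ be one of the $t$ nodes, and let $Q$ be the set of the other $t-1$. Let $a_0$ be maximal among the members of $\Lambda$ properly contained in $a$. Let $P$ be a finite set that contains the nodes of $W_0$, the tuple in state $b$, and a node in state $a_0$.

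Given a graph $G$ with $n$ vertices and $z\in\{0,\dots,n\}$, we build a database $D_z$. Its nodes are $P$ and the new nodes $(x,i)$, for $x\in V(G)$ and $1\le i\le n$.

- The facts within $P$ are those of $W_0$, and they are exogenous.
- The one-node facts of $(x,i)$ are those of $a_0$, which are exogenous, and, if $i\le z$, those of $a\setminus a_0$, which are endogenous.
- Every fact that contains a new node and another node is present and endogenous, with two exceptions. We omit facts that contain a new node and a node of $Q$. We also omit facts that contain distinct nodes $(x,i),(y,i')$ where $xy$ is not an edge, which includes $x=y$.

Consider a world in $H$. By the maximality of $\Lambda$ and of $a_0$, each new node has state $a_0$ (*off*) or $a$ (*on*). By the maximality of $t$, any two on-nodes are adjacent. So the on-nodes project injectively onto a clique of $G$.

Conversely, let $I$ be a set of new nodes with indices $i\le z$ that projects injectively onto a clique. Then $I$ is the on-set of a world in $H$: make its nodes twins of $u_0$, make the other new nodes twins of a node in state $a_0$, and detach the latter by (B).

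By (B), all off-nodes are detached in the smallest worlds in $H$ with on-set $I$. The graph places no restriction on such worlds. Hence their size and their number $c_j>0$ depend only on $n$ and $j=|I|$.

A clique of size $j$ is the projection of $z^j$ sets $I$, and these sets are symmetric. So $Z_s(D_z,1_H)$ is a polynomial in $z$ of degree at most $n$, which we interpolate. If the coefficient of $z^j$ vanishes for all $s$, there is no clique of size $j$. Otherwise, at the least $s$ where it is nonzero, it equals $c_j$ times the number of such cliques. Running the same computation on the complete graph gives $c_j$.

**Case 2: there is a scene.** We reduce from counting bicliques.

*Choice of states.* For a scene $(W,U)$, let $\Sigma$ be the set of states of the $d$-tuples outside $U$. Let $\Sigma_0$ be the set of states of those tuples that have no node adjacent to $U$. Fix a scene for which $(\Sigma,\Sigma_0)$ is maximal under componentwise inclusion. We have $\emptyset\in\Sigma_0$, and $b\in\Sigma\setminus\Sigma_0$ by (A). Choose:

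- a minimal member $b_1$ of $\Sigma\setminus\Sigma_0$;
- a state $b_0$ that is maximal among the members of $\Sigma$ properly contained in $b_1$, so that $b_0\in\Sigma_0$;
- a state $a_0$ that is maximal among the proper subsets of $a$ that are states of nodes outside $U$.

Let $W_0$ be $W$ with all nodes of $U$ deleted except one, called $u_0$. Let $P$ be a finite set of nodes outside $U$ that contains the other nodes of $W_0$, and witnessing tuples for all members of $\Sigma$ and of $\Sigma_0$. Let $Q$ be the set of nodes of $P$ that are not adjacent to $u_0$.

*The database.* Let $G$ be a bipartite graph with nonempty sides $L,L'$, each of size at most $n$. Let $N$ be the number of possible facts over $C$ and $|P|+1+n+dn$ nodes. This number is polynomial in $n$. For $z,z'\in\{0,\dots,N\}$, the database $D$ has three kinds of parts.

- The part $P\cup\{u_0\}$ carries $W_0$ as exogenous facts.
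- For $x\in L$ and $1\le i\le N$, a new node $(x,i)$ carries $a_0$ as exogenous facts and, if $i\le z$, carries $a\setminus a_0$ as endogenous facts.
- For $y\in L'$ and $1\le i\le N$, a *block* $(y,i)$ of $d$ new nodes carries $b_0$ as exogenous facts and, if $i\le z'$, carries $b_1\setminus b_0$ as endogenous facts.

The *left nodes* are $u_0$ and the nodes $(x,i)$. Every fact that meets at least two parts is present and endogenous, unless it contains one of the following:

- two distinct left nodes;
- a left node and a node of $Q$;
- a node $(x,i)$ and a node of a block $(y,i')$, where $xy$ is not an edge.

The *cost* of a world $V$ is its number of endogenous facts that contain a left node. Let $V^{(p)}$ be obtained by replacing every left node by $p$ copies, and every fact that contains it by the $p$ corresponding facts. Call $V$ *valid* if $V^{(k)}\in H$. Since $H$ is closed, this is equivalent to $V^{(p)}\in H$ for any $p\ge k$. Let $F_m(z,z')$ be the number of valid worlds of cost $m$.

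*Computing $F_m$.* Let $p>\max(k,|D|)$ be a prime, and form the database $D^{(p)}$ in the same way. Cyclically shifting the copies of each left node, independently, defines an action of a $p$-group on its worlds. The action preserves size and membership in $H$. Its fixed points are the worlds $V^{(p)}$, and the size of $V^{(p)}$ is $p\cdot\mathrm{cost}(V)+e$ with $0\le e<p$. All other orbits have sizes divisible by $p$, so
$$F_m(z,z')\equiv\sum_{pm\le s<p(m+1)}Z_s(D^{(p)},1_H)\pmod p .$$
As $F_m\le2^{|D|}$, the first $|D|+1$ such primes determine $F_m$ by Chinese remaindering. These primes have polynomial magnitude.

*The valid worlds.* Let $V$ be valid, and let $\ell$ be a left node in state $a$, such as $u_0$. Then $V^{(k)}$, with the $k$ copies of $\ell$, is a scene. Its two sets of states contain $\Sigma$ and $\Sigma_0$, and so equal them by maximality. Note also that $\Sigma$ determines the one-node states outside the distinguished set. Consequently:

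- every node $(x,i)$ has state $a_0$ (*off*) or $a$ (*on*);
- every block has state $b_0$ (*off*) or $b_1$ (*on*);
- every on-block is adjacent to $u_0$ and to every on-node, since $b_1\notin\Sigma_0$.

Thus the set $I$ of on-nodes and the set $J$ of on-blocks project onto a biclique of $G$, possibly with an empty side.

We can *reset* a node $(x,i)$ by deleting all its facts except those of $a_0$. This preserves validity. Indeed, in $V^{(k)}$ it amounts to deleting $k$ nodes, adding $k$ twins of a node of $P$ in state $a_0$, and detaching them by (B).

We can also *reset* a block, by deleting it and reinserting it as twins of a tuple of $Q$ in state $b_0$. This is a pullback of $V^{(k)}$, so it preserves validity. It creates no fact with a left node, so the result is again a world of $D$.

Take $z=z'=N$ for the moment. Every pair $(I,J)$ that projects onto a biclique occurs in a valid world. To see this, start from $W_0$, and add the blocks of $J$ as twins of a tuple in state $b_1$. Add the nodes of $I$ as non-adjacent copies of $u_0$, and add the remaining nodes and blocks as in a reset.

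In a cheapest valid world with on-sets $(I,J)$, no off-node lies in an endogenous fact, and no off-block is adjacent to a left node. Otherwise a reset would lower the cost. These worlds are therefore the same as for the complete bipartite graph on $L,L'$. By symmetry, their cost $m(j,j')$ and their number $c(j,j')>0$ depend on $(I,J)$ only through $j=|I|$ and $j'=|J|$, and not on the edges of $G$.

Resetting an on-node or an on-block lowers the cost. So $m(j,j')$ is strictly increasing in each argument, and $m(j,j')\ge j+j'$. For $j,j'\le n$ we have $m(j,j')\le N$, because the facts counted use only $P$, $u_0$, $I$ and $J$.

*Interpolation.* Group the valid worlds by the number $j_x$ of on-nodes over each $x\in L$ and the number $j'_y$ of on-blocks over each $y\in L'$. By symmetry,
$$F_m(z,z')=\sum_{(j_x),(j'_y)} w_m\big((j_x),(j'_y)\big)\prod_x\binom z{j_x}\prod_y\binom{z'}{j'_y},$$
where $w_m$ counts the valid worlds of cost $m$ for one choice of such on-sets. The number $w_m$ does not depend on $z,z'$. It vanishes unless the support is a biclique and $m\ge m(\sum j_x,\sum j'_y)$. For $m\le N$, the polynomial $F_m$ thus has degree at most $N$, and we interpolate it.

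Fix $1\le j,j'\le n$. The coefficient of $z^jz'^{j'}$ is zero for $m<m(j,j')$. By strict monotonicity, for $m=m(j,j')$ it equals
$$\frac{c(j,j')}{j!\,j'!}\,h(j,j'),$$
where $h(j,j')$ counts the pairs of sequences in $L^j\times L'^{j'}$ whose entries form a biclique. Running the computation on the complete bipartite graph reveals $m(j,j')$ and $c(j,j')$, so we obtain $h(j,j')$.

Finally, $h(j,j')=\sum_{i,i'}\mathrm{surj}(j,i)\,\mathrm{surj}(j',i')\,n_{i,i'}$, where $\mathrm{surj}$ counts surjections and $n_{i,i'}$ counts the bicliques with sides of sizes $i,i'\geq 1$. This system is triangular with a nonzero diagonal, so it yields all $n_{i,i'}$. ∎

**Proposition 4.5.** *If a pattern query $\alpha$ is not a linear combination of characters, then $\mathrm{Sh}(\alpha)$ is #P-hard.*

*Proof.* By Lemma 3.2, $\beta(W)=\alpha(W)-\alpha(kW)$ is a nonzero member of $\mathcal S(\alpha)$. Let $\tau$ be a maximal type on which $\beta$ is nonzero, and let $B_0$ have type $\tau$. The class $H=\{W:\mathrm{tp}(W)\subseteq\tau\}$ is closed. Since $\beta(kB_0)=0$ and $\mathrm{tp}(kB_0)\supseteq\tau$, we have $kB_0\notin H$.

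Replace each node $x$ of $B_0$ by twins $(x,0),\dots,(x,k)$. The resulting pullback is in $H$. Go through the pairs of nodes $(x,i),(y,j)$ with $1\le i<j$, each time deleting all facts that contain both. The final instance induces $kB_0$ on the copies $1,\dots,k$, so it is not in $H$. Hence some step, for a pair $u,v$, takes an instance $A\in H$ out of $H$.

Let $X$ be the set of the other nodes of $A$, and let $E=A[X]$. The class $H'$ of $(C\cup X)$-instances $W$ with $E\cup W\in H$ is closed. It satisfies the hypothesis of Lemma 4.4, as witnessed by $A\setminus E$.

Every instance $E\cup W$ induces $B_0$ on copy $0$, so its type contains $\tau$. By the maximality of $\tau$,
$$\beta(E\cup W)=\beta(B_0)\,1_{H'}(W).$$
Let $\psi(B)$ be $1$ if $\mathrm{tp}(B_0\sqcup B)=\tau$, and $0$ otherwise. By (T2), $\psi$ is a character, $\psi(kB_0)=0$, and $\beta(V\sqcup B)=\beta(V)\psi(B)$ whenever $\mathrm{tp}(V)\supseteq\tau$. After adding $E$ to $D$ as exogenous facts, Lemma 4.3 therefore computes $Z_s(D,1_{H'})$ from $\mathrm{Sh}(\beta)$. Lemma 4.4 completes the proof. ∎

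**Proposition 4.6.** *If a character $\chi$ is not rooted, then $\mathrm{Sh}(\chi)$ is #P-hard.*

*Proof.* By Proposition 4.5, we may assume that every restriction of $\chi$ is a linear combination of characters. Since $\chi$ is not constant, Lemma 4.3 applies with $\psi=\chi$. So we can compute the expectation of $\chi$ whenever all probabilities lie in $\{0,\frac12,1\}$.

*A long gadget.* By Lemma 3.3(2), two facts $f,g$ without a common node are coupled in some instance $W_1$. Let $W_2$ be a copy of $W_1$ that keeps the nodes of $g$ and is otherwise fresh. Let $W_3$ be a copy of $W_2$ that keeps the nodes of its copy of $f$ and is otherwise fresh. Continue alternately up to $W_{k+1}$, and let $W$ be the union.

By Lemma 3.3(2), the facts at the two ends of this chain are coupled in $W$. Let $X$ and $Y$ be their sets of nodes. Every path from $X$ to $Y$ has more than $k$ edges. Put $W^\circ=W\setminus(W[X]\cup W[Y])$. For $B\subseteq W^\circ$, let $B_X$ be the facts of $B$ that avoid $Y$, and let $B_Y$ be those that avoid $X$.

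For $E\subseteq W[X]$, write $\chi_{X,E}=\sum_{\xi\in\Xi}\mu_E(\xi)\,\xi$, where $\Xi$ is the set of characters that have a nonzero coefficient for some $E$. Define $\Theta$ and $\nu_E$ likewise for $Y$. Give each fact of $W$ a variable probability. Let $\mu(\xi)$ and $\nu(\eta)$ be the expectations of $\mu_E(\xi)$ and $\nu_E(\eta)$, and let
$$M(\xi,\eta)=\mathbb E_{B\subseteq W^\circ}\big[\xi(B_X)\,\eta(B_Y)\big].$$
These are nonzero multilinear polynomials in three disjoint sets of variables. In particular, $M(\xi,\eta)$ has constant term $1$.

Given a bipartite multigraph, take a copy of $W[X]$ for each left vertex and a copy of $W[Y]$ for each right vertex. Join them by a copy of $W^\circ$ for each edge, with fresh inner nodes. The *star* of a vertex consists of its own nodes and the inner nodes of its incident edges.

A connected set of at most $k$ nodes lies in one star. By Lemma 3.1, $\chi$ is therefore the product of its values on the stars. On a left star, this value is $\sum_\xi\mu_E(\xi)\prod_e\xi((B_e)_X)$, where $B_e$ is the set of facts present on edge $e$. Right stars are symmetric. Hence the expectation of $\chi$ is
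$$\sum_\sigma\ \prod_u\mu(\sigma_u)\prod_v\nu(\sigma_v)\prod_{\text{edges }uv}M(\sigma_u,\sigma_v),\tag{2}$$
where $\sigma$ maps the left vertices to $\Xi$ and the right vertices to $\Theta$.

The matrix $M$ has rank at least two over the field of rational functions. Otherwise, (2) for a single edge would give, for any fixed $\xi',\eta'$,
$$M(\xi',\eta')\,\Phi^\chi_W=\Big(\sum_\xi\mu(\xi)M(\xi,\eta')\Big)\Big(\sum_\eta\nu(\eta)M(\xi',\eta)\Big).$$
Neither factor on the right contains the variables of both end facts, which contradicts their being coupled.

*Two characters on each side.* Choose a finite family $\mathcal B$ of $(C\cup X)$-instances that is closed under subsets and distinguishes the members of $\Xi$. Put
$$\lambda_B(\xi)=2^{-|B|}\sum_{B'\subseteq B}\xi(B')>0,\qquad \ell(\xi)=(\log\lambda_B(\xi))_{B\in\mathcal B}.$$

We claim that the points $\ell(\xi)$ are distinct vertices of their convex hull. Suppose that $\ell(\xi)$ is a convex combination, with positive coefficients, of the points of some other characters. Take a minimal $B\in\mathcal B$ on which one of them differs from $\xi$. They all agree with $\xi$ on the proper subsets of $B$, and their values on $B$ are $0$ or $1$. So their $B$-coordinates all lie on one side of that of $\xi$, at least one strictly. This is a contradiction.

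Call two characters *neighbors* if their points span an edge of this polytope, and do the same for $\Theta$. The graph of a polytope is connected, and the entries of $M$ are nonzero. If the $2\times2$ minor of $M$ vanished for all neighbors $\xi_0,\xi_1$ and all neighbors $\eta_0,\eta_1$, then neighboring rows would be proportional, and $M$ would have rank one. So we can fix such pairs with a nonzero minor. From now on, $M_{ij}=M(\xi_i,\eta_j)$.

*Choosing the probabilities.* A nonzero polynomial of degree at most two in each variable is nonzero at some point with coordinates in $\{0,\frac12,1\}$. Choose such a point for $\mu(\xi_0)\mu(\xi_1)$, and one for $\nu(\eta_0)\nu(\eta_1)$. For $\det(M_{ij})$, choose such a point with the fewest coordinates equal to $1$.

The resulting nonnegative matrix $M^1$ has at most one zero entry. If no coordinate equals $1$, then $B=\emptyset$ has positive probability, and all entries are positive. Otherwise, change one such coordinate to $0$, obtaining a nonnegative matrix $M^0$. By minimality, both $M^0$ and $(M^0+M^1)/2$ are singular. If the nonsingular matrix $M^1$ had two zeros, it would be diagonal, after possibly swapping the columns. Then $\det(M^0+M^1)\ge\det M^0+\det M^1>0$, a contradiction.

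After relabeling, $M_{00},M_{01},M_{10}$ are positive, and $\gamma=M_{00}M_{11}/(M_{01}M_{10})$ is nonnegative and different from $1$.

*The reduction.* Let $G$ be a 3-regular bipartite graph with $n$ vertices on each side, and replace each edge by $j\ge1$ parallel edges. For each $B\in\mathcal B$, attach $t_B$ copies of $B$ to every left vertex, with fresh nodes outside $X$ and all probabilities $\frac12$. The derivation of (2) still applies, and the term of $\sigma$ is multiplied by
$$\prod_{B\in\mathcal B}\Big(\prod_u\lambda_B(\sigma_u)\Big)^{t_B}.$$
Do the same on the right side.

Each inner product depends only on how often each character occurs, so it ranges over a known set of polynomially many positive rationals. There are constantly many exponents. By solving a Vandermonde system in each exponent, we obtain the partial sum of (2) for every value of the vector of inner products.

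Consider the value produced by $i$ occurrences of $\xi_1$ and $n-i$ occurrences of $\xi_0$. If $\sigma$ attains it, then the average of the points $\ell(\sigma_u)$ lies on the edge between $\ell(\xi_0)$ and $\ell(\xi_1)$. So every $\sigma_u$ is $\xi_0$ or $\xi_1$, and exactly $i$ of them are $\xi_1$. The same holds on the right, with $i'$ occurrences of $\eta_1$. By 3-regularity, the corresponding partial sum is
$$\mu(\xi_0)^{n-i}\mu(\xi_1)^{i}\,\nu(\eta_0)^{n-i'}\nu(\eta_1)^{i'}\big(M_{00}^{\,n-i-i'}M_{10}^{\,i}M_{01}^{\,i'}\big)^{3j}\sum_{I,I'}\gamma^{\,j\,e(I,I')}.$$
Here $I$ and $I'$ range over the sets of $i$ left and $i'$ right vertices, $e(I,I')$ counts the edges of $G$ between them, and $0^0=1$.

The factor before the sum is known and nonzero. If $\gamma=0$, the sum counts the pairs with $e(I,I')=0$. Otherwise, the powers of $\gamma$ are distinct, and we obtain this count by interpolation over $j=1,\dots,3n+1$. Summing over $i$ and $i'$ gives the number of independent sets of $G$. ∎

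We can now prove the hardness claim of Theorem 4.1. We show, by induction on the width, that $\mathrm{Sh}(\alpha)$ is #P-hard for every pattern query $\alpha$ that is not tame. If $\alpha$ is not a linear combination of characters, apply Proposition 4.5. Otherwise, one of its characters $\chi$ is not rooted or has a link that is not tame. Then $\mathrm{Sh}(\chi)$ is hard, by Proposition 4.6 or by induction, and it reduces to $\mathrm{Sh}(\alpha)$ by Lemma 3.2. Finally, $\mathrm{Sh}(q_E)$ reduces to $\mathrm{Sh}(q)$ by adding $E$ as exogenous facts.

### 4.3. Deciding tameness

Every type is attained by an instance of computably bounded size: choose one map for each pullback in the type, and keep only the nodes in the images. A pattern query is therefore a finite table, and the tables of the $q_E$ and of all links can be computed. We find the characters by exhaustive search, and the decomposition of a pattern query by linear algebra.

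The relation $\sim$ is a union of orbits of pairs of facts under permutations of the nodes, and there are finitely many orbits. We compute it by factoring the polynomials of the instances on $k$ nodes and closing the resulting orbits under composition. This decides rootedness. The recursion of Definition 3.4 has depth at most the maximum arity, which completes the proof of Theorem 4.1. ∎

## 5. Related Settings

**Earlier criteria.** Assume that $\mathrm{FP}\ne\mathrm{FP}^{\#\mathrm P}$. Comparing Theorem 4.1 with [13, 15] shows that a CQ$^\neg$ without self-joins is tame exactly when it is hierarchical. Likewise, a union of CQs is tame exactly when it is safe in the sense of [5]. One direction follows from Lemma 4.2, and the other from the reduction of [6].

**Arbitrary probabilities.** The safety of negation cannot be dropped from this correspondence with probabilistic databases. Let the variables range over all constants of the input database, and consider
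$$\forall x\forall y\ \big[S(x,y)\leftrightarrow(R(x)\leftrightarrow T(y))\big]\wedge\big[S'(x,y)\leftrightarrow\neg S(x,y)\big].$$
Its negation is a union of CQs with unsafe negation.

With arbitrary probabilities, we can force $R(a)\leftrightarrow T(a)$ for every $a$, and give the edges of any graph a weight that depends on whether their ends agree. This expresses the Ising partition function, which is #P-hard [10].

The Shapley value, however, is easy. A pair $(a,b)$ with both $S(a,b)$ and $S'(a,b)$ endogenous imposes no constraint on $R$ and $T$, and always adds one to the size. Any other pair is unsatisfiable, or forces $R(a)$ and $T(b)$ to be equal or to be different, adding a known amount to the size. Each connected component of these constraints has at most two solutions, so all $Z_s$ are computable in polynomial time.

**Databases without exogenous facts.** Whether the hardness in [13] needs exogenous facts is asked in [2, 4]. For Theorem 4.1, they are needed.

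**Proposition 5.1.** *Let $q$ be the union of the three CQ$^\neg$s with bodies*
$$S(x,y),\neg S'(x,y),T(y);\qquad S'(x,y),\neg S(x,y),\neg T(y);\qquad S(x,y),S'(x,y),\neg R(x).$$
*Then $\mathrm{Sh}(q)$ is $\mathrm{FP}^{\#\mathrm P}$-complete, but it is solvable in polynomial time when $D_{\mathsf x}=\emptyset$.*

*Proof.* The function $\chi=1-q$ is a character. On $\{R(a),T(b),S(a,b),S'(a,b)\}$, with probabilities $r,t,s,s'$ respectively, its polynomial is
$$1-s(1-s')t-s'(1-s)(1-t)-ss'(1-r).$$
Both $r$ and $t$ occur in it, but never in the same monomial, so they lie in the same irreducible factor. Thus $\chi$ is not rooted, and Theorem 4.1 gives hardness.

Now let $D_{\mathsf x}=\emptyset$, and consider $\sum_jZ_j(D,\chi)w^j$. Fix which unary facts are present, and let brackets denote truth values. A pair $(a,b)$ contributes the factor

- $1+w+w^2[R(a)]$ if $D$ contains both $S(a,b)$ and $S'(a,b)$;
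- $1+w[\neg T(b)]$ if $D$ contains only $S(a,b)$;
- $1+w[T(b)]$ if $D$ contains only $S'(a,b)$.

Each factor depends on one unary fact, so the sum over the unary facts factorizes and is computable in polynomial time. The Shapley value of $f$ follows from the counts for $D$ and $D\setminus\{f\}$, whose differences count the worlds that contain $f$. ∎

## 6. Conclusions

We classified the data complexity of the Shapley value for all Boolean combinations of CQs with safe negation, over databases with endogenous and exogenous facts. The criterion is decidable, and the tractable cases need only quadratically many arithmetic operations.

Three questions are not settled here. The first is to add disequalities, under which twins no longer preserve the query result. The second is to classify the same queries when all facts are endogenous; by Proposition 5.1, the boundary is different unless $\mathrm{FP}=\mathrm{FP}^{\#\mathrm P}$. The third is whether tameness also governs the Banzhaf index, for which the counts by size used in Lemma 4.4 are not directly available.
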